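# Calibrating Neural Networks in Polynomial Time through Feedback Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Valdes (2024) proposed that feedback loops, with fixed or variable weights, make a neural network easier to train. We prove this in the form of a separation between polynomial time and NP-hardness.

We study recurrent networks that become contractions after damping, with weight decay on the input and output weights. For every data set and every regularization strength, the infimum of the loss over networks of all widths is the value of one semidefinite program of polynomial size. For $N$ observations, a ReLU network with $2N-1$ neurons and loss within $\epsilon$ of that infimum can be computed in time polynomial in the input length and $\log(1/\epsilon)$. The same holds for contracting networks driven by sequences. There is also an explicit region of the weight space where, once a small barrier is added, every second order critical point is a global minimum.

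If the norm of the recurrent matrix is bounded by any constant, or if the network is reduced to one hidden layer without loops, the problem is NP-hard even at unlimited width. Finally, the loops need not be trained: one fixed matrix, chosen without seeing the data, restores polynomial time.

## 1. Introduction

Calibrating a neural network is a non-convex problem, and it is NP-hard in general (Blum & Rivest, 1992). When the loss is regularized, adding neurons does not remove the difficulty. A wide ReLU network with one hidden layer and weight decay has an exact convex formulation, but its size is exponential in the rank of the data (Pilanci & Ergen, 2020), and its value is NP-hard to approximate (Wang & Pilanci, 2023). Exact polynomial-time methods are known for special data (Wang & Pilanci, 2023) and for quadratic activations (Bartan & Pilanci, 2021).

Less is known for networks with loops. Gradient descent minimizes the unregularized loss of sufficiently wide equilibrium networks (Gao et al., 2022). Borisevich (2026) bounds the bit complexity of interpolation, conditionally on a list of certificates. For sequences, convex methods minimize upper bounds on the simulation error (Tobenkin et al., 2017) or use observed states (Bahmani & Romberg, 2019).

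Valdes (2024) studied the regularized problem for a contractive recurrent neural network (RNN) by passing to the domain of its activations. That paper gives an iteration whose convergence conditions require strong regularization. It also predicts that loops make training easier, that they create a region where the problem is well behaved, and that they help even if their weights are fixed.

We prove a precise version of each prediction, with no assumption on the data or on the strength of the regularization. The main step is to leave the antisymmetric part of the recurrent matrix unrestricted, as in the monotone equilibrium networks of Winston and Kolter (2020). To our knowledge, the result is the first algorithm that trains a standard ReLU architecture with weight decay to global optimality, on arbitrary data, in time polynomial in both the sample size and the dimension.

Several ideas are borrowed. Pairwise inequalities characterize interpolation by monotone operators (Minty, 1962), and they have been written as constraints on a Gram matrix in the analysis of splitting algorithms (Ryu et al., 2020). Goujon (2026) and Murari et al. (2026) proved that deep norm-constrained networks approximate all 1-Lipschitz maps. Goujon's use of one affine piece per sample is the closest precedent of our Lemma 2, although that construction controls neither size nor training time. Theorem 2 uses the rank argument of Burer and Monteiro (2003) and Journée et al. (2010). Theorem 4 reduces from finding a sign vector in a subspace, a problem used by Briët et al. (2017).

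The paper is organized as follows. Section 2 derives the semidefinite program, shows that it is exact, describes the well behaved region, and treats sequences. Section 3 constrains the loops, first by bounding them and then by fixing them. Section 4 solves an example, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Recurrent neural networks as damped contractions

A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. A matrix $S$ is *skew* if $S'=-S$.

### 2.1 Networks in the activation domain

Let $f$ be nondecreasing and 1-Lipschitz, applied coordinatewise. The ReLU is $f(u)=u_+=\max(u,0)$. An RNN with $n$ neurons assigns to $x\in\mathbb R^d$ the *state* $h=f(u)$, where

$$u=V'x+b+W'f(u).\tag{1}$$

Fix $\rho\in[0,1)$ and put $m=1-\rho$. We call $W$ *admissible* if

$$W+W'\preceq 2\rho I.\tag{2}$$

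This includes every $W$ with $\|W\|\le\rho$. It also includes $\rho I+S$ for every skew $S$, in which each connection is paired with a return connection of opposite sign.

An admissible network is a contraction after damping (Winston & Kolter, 2020; Revay et al., 2020). For $0<\delta\le1$, the rule $f_\delta(\delta u+(1-\delta)f(u))=f(u)$ defines a 1-Lipschitz function on $\mathbb R$, and (1) is equivalent to

$$h=f_\delta\big((1-\delta)h+\delta(V'x+b+W'h)\big).\tag{3}$$

For small $\delta$ we have $\|(1-\delta)I+\delta W\|^2\le1-2\delta m+\delta^2\|I-W\|^2<1$, so the state exists and is unique. For the ReLU, $f_\delta=f$.

Let $h,\tilde h$ be the states obtained when $V'x$ is replaced by arbitrary vectors $z,\tilde z$. Since $(h-\tilde h)'(u-\tilde u)\ge|h-\tilde h|^2$, condition (2) gives

$$(h-\tilde h)'(z-\tilde z)\ge m|h-\tilde h|^2,\qquad\text{hence}\qquad m|h-\tilde h|\le|z-\tilde z|.\tag{4}$$

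### 2.2 Statistical Model

The data are $N\ge2$ distinct inputs $x_i$, which form the rows of $X$, with responses $y_i$ and positive integer multiplicities $\omega_i$. Let $h_i$ be the state at $x_i$. For $\theta>0$ the problem is

$$\underset{n,\,V,\,b,\,\beta,\,c,\ W\text{ admissible}}{\text{minimize}}\quad \mathcal L=\frac12\sum_i\omega_i(y_i-\hat y_i)^2+\frac\theta2\big(\|V\|_F^2+|\beta|^2\big),\qquad \hat y_i=\beta'h_i+c.\tag{5}$$

With $W=0$ this is the usual network with one hidden layer and weight decay. The penalty remains effective for every admissible $W$, because by (4) the predictor has Lipschitz constant at most $\|V\|\,|\beta|/m$ (Pabbaraju et al., 2021).

The model differs from that of Valdes (2024) in two ways. We train the biases and a linear readout of the states. We also replace the barrier on $\|W\|_F$ by (2). Theorem 4 shows that (5) would be NP-hard without this second change.

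### 2.3 First order conditions

We first discard $W$ and $b$ and keep only inequality (4). A *configuration* of dimension $r$ consists of $V\in\mathbb R^{d\times r}$, vectors $\beta,g_1,\dots,g_N\in\mathbb R^r$, and $c\in\mathbb R$. Its loss is (5) with $\hat y_i=\beta'g_i+c$. Consider the problem

$$\mathcal L^*=\min\ \mathcal L\quad\text{subject to}\quad\sigma_{ij}:=(g_i-g_j)'V'(x_i-x_j)-m|g_i-g_j|^2\ge0\quad(i\ne j),\tag{6}$$

over configurations of all dimensions. A configuration is *strict* if all the slacks $\sigma_{ij}$ are positive.

Stack $V,\beta',g_1',\dots,g_N'$ into a matrix $Z$ and let $G=ZZ'$. The slacks, the penalty and the fitted values are linear in $(G,c)$. Thus (6) is a semidefinite program of order $d+N+1$ with a convex quadratic objective.

Translating all the $g_i$ and adjusting $c$ changes nothing, so we may take $g_1=0$. Then $m|g_i|\le\|V\|\,|x_i-x_1|$. The sublevel sets in $(G,c)$ are therefore compact, and the minimum is attained.

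Attach shadow prices $\mu_i$ to the fitted values, with $\sum_i\mu_i=0$, and $\lambda_{ij}\ge0$ to the slacks. Let $\Lambda=\sum_{i<j}\lambda_{ij}(e_i-e_j)(e_i-e_j)'$. For $\zeta=(v,s,g)\in\mathbb R^d\times\mathbb R\times\mathbb R^N$ define

$$Q(\zeta)=\frac\theta2(|v|^2+s^2)-s\,\mu'g+g'\Lambda(mg-Xv).$$

Summing over the columns $\zeta_k$ of $Z$ gives

$$\sum_kQ(\zeta_k)=\frac\theta2\big(\|V\|_F^2+|\beta|^2\big)-\sum_i\mu_i\hat y_i-\sum_{i<j}\lambda_{ij}\sigma_{ij}.\tag{7}$$

For given $g$, the form $Q$ is smallest at

$$\theta v=X'\Lambda g,\qquad\theta s=\mu'g.\tag{8}$$

Hence $Q\ge0$ if and only if $\Lambda XX'\Lambda+\mu\mu'\preceq2m\theta\Lambda$. In that case (7) shows that every feasible configuration satisfies

$$\mathcal L\ \ge\ \sum_i\Big(\frac{\omega_i}2(y_i-\hat y_i)^2+\mu_i\hat y_i\Big)\ \ge\ \sum_i\Big(\mu_iy_i-\frac{\mu_i^2}{2\omega_i}\Big).\tag{9}$$

The second inequality is an equality when $\mu_i=\omega_i(y_i-\hat y_i)$ for all $i$.

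### 2.4 Existence, Uniqueness and a Polynomial-Time Method

The first theorem says that nothing was lost in discarding $W$ and $b$.

**Theorem 1.**

a) The optimal fitted values $\hat y_i^*$ of (6) are unique. Every admissible network, of any width, satisfies
$$\mathcal L\ge\mathcal L^*+\tfrac12\textstyle\sum_i\omega_i(\hat y_i-\hat y_i^*)^2.$$

b) Let $f$ be the ReLU, and let the data, $\theta$, $\rho$ and $\epsilon\in(0,1)$ be rational. In time polynomial in their bit length, one can compute a network with rational weights, $2N-1$ neurons and $W-\rho I$ skew, such that $\mathcal L\le\mathcal L^*+\epsilon$. For fixed data, $\theta$ and $\rho$, networks of this size and accuracy exist with $\|W\|=O(1/\epsilon)$.

c) Suppose the least Lipschitz constant of $f$ is 1, the limit $f(-\infty)$ is finite, and $f(u)-f(-\infty)=o(1/|u|)$ as $u\to-\infty$. Then the infimum of (5) is $\mathcal L^*$. If also $f(u)-u$ has a finite limit as $u\to+\infty$, then $2N-1$ neurons suffice.

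Part c) covers tanh, and it covers with $2N-1$ neurons the softplus used by Valdes. In particular, all these activations have the same optimal loss and the same optimal fit.

*Demonstration:*

a) By (4), every admissible network gives a feasible configuration with $g_i=h_i$ and the same loss. Expand the objective of (6) around a minimizer, in the variables $(G,c)$. The linear term is nonnegative because the feasible set is convex. The remainder is exactly $\frac12\sum_i\omega_i(\hat y_i-\hat y_i^*)^2$. This proves both statements.

b) Lemma 1b computes a rational strict configuration of dimension $N-1$ with loss at most $\mathcal L^*+\epsilon$. Translate it so that the $g_i$ have positive entries.

Apply Lemma 2 with $z_i=V'x_i$. It adds $N$ neurons and gives explicit rational formulas for $W$ and $b$ under which the state at $x_i$ is $(g_i,\eta e_i)$, for a small $\eta>0$. Give the added neurons zero input and output weights. The network then has the same loss as the configuration.

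For the norm bound, use Lemma 1a instead. Its configurations remain bounded as $\epsilon\to0$ and have slacks at least proportional to $\epsilon$. We can therefore take $\eta^2$ proportional to $\epsilon$, and Lemma 2 gives $\|W\|=O(\eta^{-2})$.

c) Combine a), Lemma 1a and Lemma 4. QED.

The theorem also applies to undamped contractions, provided the barrier on $W$ multiplies the ridge term.

**Corollary.** For the ReLU, consider the problem of minimizing

$$\frac12\sum_i\omega_i(y_i-\hat y_i)^2+\frac\theta2\Big(\frac{\|V\|_F^2}{(1-\|W\|)^2}+|\beta|^2\Big)$$

over all networks with $\|W\|<1$. Its infimum is the value of (6) for $m=1$. It can be reached within $\epsilon$ in polynomial time with $2N-1$ neurons.

*Demonstration:* By (4) with $\rho=\|W\|$, dividing $V$ by $1-\|W\|$ turns any such network into a feasible configuration for $m=1$. This gives the lower bound.

Conversely, take the network of Theorem 1b for $\rho=0$, whose matrix $W$ is skew. By (3), the weights $\delta V$, $\delta b$ and $W_\delta=(1-\delta)I+\delta W$ give the same states. We have $\|W_\delta\|^2=(1-\delta)^2+\delta^2\|W\|^2$, so $1-\|W_\delta\|\ge\delta(1-\delta\|W\|^2)$ for $\delta\le1/2$. A $\delta$ of polynomial bit length makes the increase of the penalty at most $\epsilon$. QED.

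The infimum of (5) need not be attained (Section 4). We now show that a small barrier restores existence, and that the resulting loss is well behaved as a function of the original weights.

Take the ReLU and $n=2N$. The parameters are $V,b,\beta,c$ and the skew matrix $W-\rho I$. Let $\mathcal R$ be the set of parameters for which:

- each of the first $N$ neurons has $u>0$ at every observation;
- neuron $N+k$ has $u>0$ at observation $k$ and $u<0$ at all the others.

This sign pattern does not depend on the data. We call neuron $N+k$ the *marker* of observation $k$, and write $p_{ik}$ for its value of $u$ at observation $i$. For $\tau>0$ put

$$\mathcal L_\tau=\mathcal L-\tau\sum_{i,k=1}^N\log|p_{kk}\,p_{ik}|.$$

**Theorem 2.** The set $\mathcal R$ is open and nonempty, and $\mathcal L_\tau$ is smooth and attains its minimum on it. Every point of $\mathcal R$ where $\mathcal L_\tau$ has zero gradient and positive semidefinite Hessian is a global minimizer on $\mathcal R$. All such points have the same fitted values and the same $p_{ik}$, and they satisfy

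$$\mathcal L\le\mathcal L^*+N^2\tau.$$

By Theorem 1a, the last inequality is a comparison with all admissible networks of all widths, inside or outside $\mathcal R$.

*Demonstration:*

1) *Change of variables.* Let $H_1$ be the $N\times N$ matrix whose row $i$ holds the states of the first $N$ neurons at $x_i$, and let $\eta_k=p_{kk}$. Regard the network as a configuration with $g_i=h_i$. Lemma 5 shows that $\mathcal R$ is open and nonempty, and that $\mathcal L_\tau$ is smooth and equals

$$\Phi=\mathcal L-2\tau\sum_{i<j}\log\sigma_{ij}-\tau\sum_k\log\eta_k^2-\tau\sum_{i<j}\log\frac{1-\chi_{ij}^2}4.\tag{10}$$

Here the variables $(V,\beta,c,H_1,\eta,\chi)$ range over the whole open set given by $H_1>0$, $\eta>0$, $\sigma_{ij}>0$ and $|\chi_{ij}|<1$. The lemma also shows that second order critical points of $\mathcal L_\tau$ give second order critical points of $\Phi$.

The function $\Phi$ is unchanged when the rows of $H_1$ are translated and $c$ is adjusted. We may therefore drop the condition $H_1>0$, and move any given point to one where the first row of $H_1$ is zero.

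2) *Existence.* With that normalization, $\sigma_{ij}>0$ implies that $\sigma_{ij}$, $\eta_k^2$ and $\|H_1\|^2$ are at most a constant times $\|V\|_F^2$. The quadratic penalty then dominates the logarithms. On a sublevel set all variables are bounded, and $\sigma_{ij}$, $\eta_k$ and $1-\chi_{ij}^2$ stay away from zero. The sublevel sets are compact, so a minimum exists.

3) *The form $Q$ is nonnegative.* Take a second order critical point, with the first row of $H_1$ equal to zero. Put $\mu_i=\omega_i(y_i-\hat y_i)$ and $\lambda_{ij}=2\tau/\sigma_{ij}$. Stationarity in $\chi$ and $c$ gives $\chi=0$ and $\sum_i\mu_i=0$.

The first two terms of (10) form a convex function $\Psi(G,c)$, whose derivative in the direction $\zeta\zeta'$ is $Q(\zeta)$. Stationarity in $V$ and $\beta$ therefore says that every column of $Z$ satisfies (8).

Since $H_1$ is singular, there is a unit vector $w$ with $H_1w=0$. Let $Z_1$ be the first $N$ columns of $Z$. By (8), $Z_1w=0$. Replacing $Z_1$ by $Z_1+t\zeta w'$ then replaces $G$ by $G+t^2\zeta\zeta'$, and changes $\Phi$ by $t^2Q(\zeta)+O(t^4)$. Hence $Q(\zeta)\ge0$ for all $\zeta$.

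4) *The gap.* Stationarity under rescaling one column of $Z$ gives $Q(\zeta_k)=0$ and $Q(\zeta_{N+k})=\tau$ for $k\le N$. Also $\sum_{i<j}\lambda_{ij}\sigma_{ij}=N(N-1)\tau$. By (7), the penalty equals $\sum_i\mu_i\hat y_i+N^2\tau$. So $\mathcal L$ equals $N^2\tau$ plus the right side of (9), which is at most $\mathcal L^*$.

5) *Global optimality and uniqueness.* Denote any other point with tildes. By convexity of $\Psi$, and because $\chi=0$ minimizes the last term of (10),

$$\tilde\Phi-\Phi\ge\sum_{k=1}^{2N}\big(Q(\tilde\zeta_k)-Q(\zeta_k)\big)-\tau\sum_{k=1}^N\log q_k,\qquad q_k=\tilde\eta_k^2/\eta_k^2.$$

The first $N$ differences are nonnegative. The column $\zeta_{N+k}$ satisfies (8) with $g=\eta_ke_k$, so by homogeneity $Q(\tilde\zeta_{N+k})\ge\tau q_k$. Therefore

$$\tilde\Phi-\Phi\ge\tau\sum_k(q_k-1-\log q_k)\ge0.$$

Equality forces $\tilde\eta=\eta$ and $\tilde\chi=0$. By strict convexity of the square and of $-\log$, it also forces equal fitted values and equal slacks. These determine the $p_{ik}$ by (A2). QED.

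### 2.5 Sequences

The same method trains a network with hidden memory. Suppose each observation $i>1$ has a predecessor $\pi(i)<i$. Observation 1 is the state of rest, with $x_1=0$ and $\pi(1)=1$. Merging identical histories, we assume that the pairs $(x_i,\pi(i))$ are distinct. The $x_i$ themselves may now repeat. This describes any finite set of input sequences started from rest. Steps without a response have $\omega_i=0$, and at least one step has a response.

Fix $0<\alpha<m$ and replace (1) by

$$h_i=f\big(V'x_i+A'h_{\pi(i)}+b+W'h_i\big),\qquad\|A\|\le\alpha.\tag{11}$$

The state of rest is well defined because $W+A$ satisfies (2) with $\rho+\alpha<1$ in place of $\rho$. By (4), each time step is a contraction with constant $\alpha/m$. Models with an equilibrium inside each step are studied by Revay et al. (2024). The loss (5) is now the error of the full simulation, and $A$ is also trained.

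**Theorem 3.** For the ReLU, the infimum of (5) over the networks (11) of all widths is the value of a semidefinite program of polynomial size. For rational input, a network with $2N-1$ neurons and loss within $\epsilon$ of the infimum can be computed in polynomial time.

*Demonstration:* Add vectors $a_i$ to the configuration, with $g_1=a_1=0$, and put $z_i=V'x_i+a_{\pi(i)}$. Impose

$$\sigma_{ij}=(g_i-g_j)'(z_i-z_j)-m|g_i-g_j|^2\ge0,\qquad(a_i'a_j)_{i,j\ge2}\preceq\alpha^2(g_i'g_j)_{i,j\ge2}.$$

These conditions are linear in the enlarged Gram matrix. Every network satisfies them with $g_i=h_i-h_1$ and $a_i=A'g_i$, so the program is a lower bound.

To repeat the proof of Lemma 1b we need a bound on the solution and an interior point. The bound comes from $m|g_i|\le|z_i|\le\|V\|\,|x_i|+\alpha|g_{\pi(i)}|$. It gives $|g_i|\le\|V\|\max_j|x_j|/(m-\alpha)$, and we also have $|a_i|\le\alpha|g_i|$.

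For the interior point, work in $(\mathbb R^d)^N$ with $q=\alpha/2m$. Take $\beta=0$, $V'x=(x,0,\dots,0)$, and

$$z_i=\big(x_i,\ q\,x_{\pi(i)},\ \dots,\ q^{N-1}x_{\pi^{N-1}(i)}\big),\qquad g_i=z_i/2m.$$

Let $a_i$ be $\alpha g_i$ shifted one block to the right. Then $z_i=V'x_i+a_{\pi(i)}$ and the matrix inequality holds. The histories are distinct, so $\sigma_{ij}=|z_i-z_j|^2/4m>0$. Add $\nu\alpha^2/2$ to the diagonal Gram entries of the $a_i$, and $\nu$ to the other diagonal entries. For a small $\nu$ of polynomial bit length, all the inequalities become strict.

The proof of Lemma 1b now gives a nearly optimal strict configuration in which $g_2,\dots,g_N$ is a basis of $\mathbb R^{N-1}$. Its last step, the deletion of columns, can only decrease $(a_i'a_j)$ in the semidefinite order. The equations $A'g_i=a_i$ therefore define a rational $A$ with $\|A\|\le\alpha$.

Choose $t$ so that all $g_i+t\mathbf 1$ are positive, and apply Lemma 2 to the pairs $(g_i+t\mathbf 1,z_i)$. Subtract $tA'\mathbf 1$ from the first $N-1$ biases, and pad $A,V,\beta$ with zeros. The vectors $(g_i+t\mathbf 1,\eta e_i)$ solve (11), so they are the states. After adjusting $c$, the loss is that of the configuration. QED.

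## 3. Constrained RNNs and Feedforward networks

We now restrict $W$, with $f$ the ReLU throughout. The first result shows that width alone does not explain Theorem 1. Let $\mathcal L_0$ be the loss of the best constant predictor.

**Theorem 4.** Fix rationals $\rho\in[0,1)$ and $\Gamma\ge\rho$, and put $\kappa=\big(m/(200(1+\Gamma))\big)^2$. Let $\mathcal W$ be any family of admissible matrices, of any sizes, with $\|W\|\le\Gamma$. Assume it contains at least one of the following:

a) a matrix $\operatorname{diag}(\rho,0,\dots,0)$;

b) a chain, whose only nonzero entries are $W_{l,l+1}=\rho$, of size $n\ge2/(m\kappa)$.

Then, for problem (5) restricted to $W\in\mathcal W$, it is NP-hard to distinguish $\inf\mathcal L=\mathcal L_0$ from $\inf\mathcal L\le(1-\kappa^2/12)\mathcal L_0$.

The theorem covers the ball $\|W\|_F\le\rho$ of Valdes, the ball $\|W\|\le\rho$, and admissible feedforward networks of unrestricted depth and width with $\|W\|\le\Gamma$.

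The comparison is sharpest at $\rho=0$, where the only admissible strictly triangular matrix is $W=0$. In that case, forbidding loops in (5), and changing nothing else, turns a polynomial-time problem into an NP-hard one.

*Demonstration:* Take $a_1,\dots,a_k$ from Lemma 7. Give response $1$ to each of the $2k$ points $\pm a_j$, counted with multiplicity. Give response $-1$ and multiplicity $2k$ to the origin. Then $\mathcal L_0=2k$. Put $\theta=k(1-\kappa)/m$.

For any network, let $s=\|V\|_F|\beta|$ and let $\Delta$ be the average of $\hat y(\pm a_j)-\hat y(0)$. Expanding the squares gives

$$\mathcal L\ge\mathcal L_0-2k\Delta+\theta s.\tag{12}$$

Suppose case (ii) of Lemma 7 holds. Since $2\kappa+4\sqrt{2\kappa}(1+\Gamma)/m<1/30$, Lemma 6 gives $\Delta\le(1-\kappa)s/2m$. By (12), $\mathcal L\ge\mathcal L_0$, and a constant predictor attains this value.

Suppose case (i) holds, with unit vector $v$. Let $T=2\kappa/3$ and $b=0$. We construct a network with

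$$\hat y(x)=T(v'x)_+-T/4,\qquad\|V\|_F^2=|\beta|^2=s\le mT/(1-\kappa/2).$$

Under a), use only the first neuron, with input weights $\sqrt s\,v$, output weight $\sqrt s$ and $s=mT$.

Under b), give every neuron input weights $\sqrt{s/n}\,v$ and output weight $\sqrt{s/n}$. Neuron $l$ has state $\sqrt{s/n}\,(v'x)_+(1-\rho^l)/m$. The coefficient of $(v'x)_+$ in the output is at least $(s/m)(1-1/(nm))$, so a suitable $s$ exists.

Exactly $k$ of the $4k$ observations have $v'x=1$, and the others have $v'x\le0$. Since $1-\kappa\le(1-\kappa/2)^2$,

$$\mathcal L\le2k-kT+\tfrac38kT^2+k(1-\kappa/2)T=2k(1-\kappa^2/12).$$

QED.

Strong loops are therefore needed, but they need not be trained. In the next theorem the free parameters are those of a network with one hidden layer, and every trained weight other than a bias is penalized.

**Theorem 5.** For every integer $L$ there is a skew matrix $S_L$, computable in time polynomial in $L$, with the following property. For all data, $\theta$, $\rho$ and $\epsilon$ of total bit length at most $L$, one can compute in time polynomial in $L$ weights $V,b,\beta,c$ such that the network with the fixed matrix $W'=\rho I+S_L$ has $\mathcal L\le\mathcal L^*+\epsilon$.

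*Demonstration:* Apply Theorem 1b with accuracy $\epsilon/2$, and pad the result to $n=2L$ neurons. Write $W'=\rho I+S$. The weights, the states, the data and $1/m$ are bounded by $2^{p(L)}$ for a universal polynomial $p$.

Apply Lemma 8 with a precision $P\ge p(L)$. Its matrix depends only on $n$ and $P$. It reproduces the states of the original neurons with error at most $3n^22^{-P}|h_i|/m$. The new neurons have zero input and output weights, so the penalty is unchanged. A sufficiently large polynomial $P=P(L)$ makes the change in the squared error at most $\epsilon/2$. QED.

By Theorem 1a, these weights are also within $\epsilon$ of the infimum of the problem with $W$ fixed.

## 4. A simple application: a hexagon and its centre

Take the ReLU and $\rho=0$. Let $a_1,a_2,a_3\in\mathbb R^2$ have length $\sqrt2$ and sum zero, so that $\frac13\sum_ja_ja_j'=I$. The six points $\pm a_j$ have response $1$. The origin has response $-1$ and multiplicity 6. Put $\theta=3t$ with $0<t<1$, and define $s$ and $\Delta$ as in Section 3. Here $\mathcal L_0=6$.

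**With loops.** The Cauchy–Schwarz inequality gives $\mathcal L\ge6(1-\Delta/2)^2+3ts$, and Lemma 6 gives $\Delta\le s/2$. Hence $\mathcal L\ge6-6(1-t)^2$. This value is attained in (6) by

$$V'x=\sqrt{s/2}\,(x,0),\qquad\beta=\sqrt s\,e_3,\qquad g(x)=\tfrac12\big(V'x+|V'x|\,e_3\big),$$

with $s=4(1-t)$ and $c=t-1$. The slacks are nonnegative by the triangle inequality. Thus $\mathcal L^*=6-6(1-t)^2$, and 13 neurons approach it to any precision.

**Without loops.** For every $v$ we have $\sum_j|v'a_j|=2\max_j|v'a_j|\le2\sqrt2|v|$. Also $|f(b+z)+f(b-z)-2f(b)|\le|z|$. Summing over the neurons gives $\Delta\le\sqrt2\,s/3$ when $W=0$. By (12), if $2\sqrt2/3\le t<1$, then no network without loops improves on a constant, whatever its width.

**With bounded loops.** Three numbers with sum zero satisfy $\sum_j\big|1-|\xi_j|\big|\ge1$, because three signs have an odd sum. Lemma 6 then gives $\Delta\le(1-\kappa)s/2$, where $\kappa=(20(1+\|W\|))^{-2}$. Therefore

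$$\mathcal L\ge6-6(1-t-t\kappa)_+^2>\mathcal L^*.$$

The infimum is not attained, and accuracy $\epsilon$ requires $\|W\|=\Omega(\epsilon^{-1/2})$. The growth of the weights in Theorem 1b is thus unavoidable, up to its exponent.

## 5. Conclusions

Antisymmetric feedback lets a network realize every configuration that strictly satisfies the pairwise inequalities (4), at the price of one neuron per observation. Regularized calibration then becomes a semidefinite program, for static data and for sequences. The loops may be trained or fixed. When their strength is bounded by a constant, the problem is NP-hard.

The results have limits. The networks grow with the sample, and their large recurrent weights worsen the guaranteed rate of iteration (3). Theorem 2 describes critical points and gives no rate for gradient descent. Theorem 4 does not cover feedforward matrices of unbounded norm when $\rho>0$. Finally, all the guarantees concern the training objective. Loops enlarge the class of predictors available for a given penalty, and the statistical cost of this enlargement remains to be determined.

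## Appendix A. Lemmas

### Lemma 1

a) For $0<t\le1$ there are configurations of dimension $N-1$, bounded uniformly in $t$, with $\sigma_{ij}\ge t|x_i-x_j|^2/4m$ and loss at most $\mathcal L^*+\theta dt/2$.

b) For rational input, a rational strict configuration of dimension $N-1$ with loss at most $\mathcal L^*+\epsilon$ can be computed in polynomial time.

*Demonstration:*

a) The configuration $V=I$, $\beta=0$, $g_i=(x_i-x_1)/2m$ has slacks $|x_i-x_j|^2/4m$. Multiply it by $\sqrt t$ and append its coordinates to an optimal configuration with $g_1=0$. Slacks and penalties add, and the fitted values do not change.

Now project the rows of $Z$ onto the span of the $g_i$, whose dimension is at most $N-1$. This preserves the slacks and the fitted values and does not increase the penalty. Pad with zero coordinates if necessary.

b) We use Theorem 4.3.13 of Grötschel et al. (1988). Suppose a convex body $\mathcal K$ has a polynomial-time membership test, and a ball inside it and a ball around it are given. Then, for a polynomial-time computable convex function and a rational $\nu>0$, one can find in polynomial time a rational point within distance $\nu$ of $\mathcal K$. Its value exceeds by at most $\nu$ the value at any point whose $\nu$-ball lies in $\mathcal K$.

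Remove the row $g_1=0$ from $Z$ and minimize over $c$ explicitly. The objective becomes a rational convex quadratic $F(G)$. An optimum has $\|V\|_F^2+|\beta|^2\le\sum_i\omega_iy_i^2/\theta$. Together with $m|g_i|\le\|V\|\,|x_i-x_1|$, this gives an explicit bound $R$ on its trace.

Let $G_0$ be the Gram matrix of the first configuration in a), plus a multiple of the identity small enough to keep the slacks positive. Let $\mathcal K$ be the set of feasible $G$ with $\operatorname{tr}G\le R+\operatorname{tr}G_0+1$. It contains a ball around $G_0$ whose radius $r_0$ has polynomial bit length.

Apply the cited theorem with $\nu=tr_0/2$, and call its output $G$. If $G^*$ is optimal, the $tr_0$-ball around $(1-t)G^*+tG_0$ lies in $\mathcal K$. Hence $\tilde G=(1-t)G+tG_0$ satisfies

$$F(\tilde G)\le\mathcal L^*+2tF(G_0)+\nu,$$

and its $\nu$-ball lies in $\mathcal K$. Choose $t$, of polynomial bit length, so that the excess is at most $\epsilon/2$.

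Order the rows with $g_2,\dots,g_N$ first. Compute the exact $LDL'$ factorization of $\tilde G$ and round the square roots of $D$ to polynomially many bits. This gives a rational lower triangular $Z$ with $ZZ'$ in the interior of $\mathcal K$ and $F(ZZ')\le\mathcal L^*+\epsilon$. The $g_i$ vanish beyond column $N-1$. Deleting the later columns preserves the slacks and the fitted values, and does not increase the penalty. QED.

### Lemma 2

Let $f$ be the ReLU. Let $g_i,z_i\in\mathbb R^r$, where the $g_i$ have positive entries, and let $\eta>0$. Assume that

$$\sigma_{ij}=(g_i-g_j)'(z_i-z_j)-m|g_i-g_j|^2>2m\eta^2\qquad(i\ne j).$$

Put $w_i=z_i-mg_i$ and

$$C=\frac1\eta(w_1,\dots,w_N),\qquad D_{ki}=\frac{(w_k+w_i)'(g_k-g_i)}{2\eta^2},\qquad W'=\rho I+\begin{pmatrix}0&-C\\C'&D\end{pmatrix}.$$

Let the first $r$ biases be zero, and let $b_{r+k}=m\eta-w_k'g_k/\eta$. Then $W-\rho I$ is skew, and the state produced by $(z_i,0)$ in place of $V'x$ is $h_i=(g_i,\eta e_i)$. For $k\ne i$, neuron $r+k$ has $u<0$ at this state.

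*Demonstration:* The matrix $D$ is skew by its formula, and hence so is $W-\rho I$. We compute $u_i=(z_i,0)+b+W'h_i$.

The first $r$ coordinates are $z_i+\rho g_i-w_i=g_i$. Coordinate $r+i$ is $m\eta+\rho\eta=\eta$. For $k\ne i$, coordinate $r+k$ is

$$m\eta+\frac{w_k'(g_i-g_k)}\eta+\frac{(w_k+w_i)'(g_k-g_i)}{2\eta}=m\eta-\frac{(w_i-w_k)'(g_i-g_k)}{2\eta}=m\eta-\frac{\sigma_{ik}}{2\eta}<0.$$

Thus $f(u_i)=h_i$, and the state is unique. QED.

### Lemma 3

Let $h_i,t_i\in\mathbb R^n$ for $i\le N$, and put $\gamma_{ij}=(h_i-h_j)'(t_i-t_j)$.

a) If the $h_i$ are affinely independent and all $\gamma_{ij}=0$, then $t_i=Sh_i+b$ for a skew $S$ and a vector $b$ that depend smoothly on the $h_i$ and $t_i$.

b) If $|\gamma_{ij}+\nu|<\nu/N$ for some $\nu>0$ and all $i\ne j$, then $t_i=Sh_i+b$ for some $b$ and some $S$ with $S+S'\preceq0$.

*Demonstration:* Let $H$ and $T$ have columns $h_i-h_1$ and $t_i-t_1$, for $i\ge2$. For $a=(a_2,\dots,a_N)$ put $a_1=-\sum_{i\ge2}a_i$. Expanding gives

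$$a'H'Ta=-\sum_{i<j}a_ia_j\gamma_{ij}.\tag{A1}$$

In case a) this is zero. In case b), for $a\ne0$, it is less than $-\frac\nu2\sum_ia_i^2+\frac\nu{2N}\big(\sum_i|a_i|\big)^2\le0$. In both cases $H$ has full column rank.

Put $H^+=(H'H)^{-1}H'$, $\Pi=HH^+$ and

$$S=TH^+-(TH^+)'(I-\Pi),\qquad b=t_1-Sh_1.$$

Then $SH=T$. Moreover $x'Sx=x'\Pi TH^+x=a'H'Ta$ with $a=H^+x$. Both claims follow from (A1). QED.

### Lemma 4

Let $f$ be as in Theorem 1c. The loss of any strict configuration of dimension $r$ is a limit of losses of admissible networks. If $f(u)-u$ has a finite limit as $u\to+\infty$, these networks can be taken with $r+N$ neurons.

*Demonstration:* A constant added to $f$ is absorbed by $b$ and $c$, so assume $f(-\infty)=0$. Fix $0<\nu<\min\sigma_{ij}$.

We will prescribe input weights $\bar V$ and vectors $u_i$, and set $h_i=f(u_i)$ and $t_i=u_i-\rho h_i-\bar V'x_i$. If all $\gamma_{ij}$ are close to $-\nu$, Lemma 3b gives a bias and an admissible $W'=\rho I+S$ for which the $u_i$ solve (1). Each $\gamma_{ij}$ is a sum over neurons, and we use two groups of them.

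For the first group, choose $a$ where $f$ has a derivative $s$ close to 1. Take $M$ identical blocks of $r$ neurons, with $u_i=a\mathbf 1+g_i/(s\sqrt M)$, input weights $V/\sqrt M$ and output weights $\beta/\sqrt M$. The penalty is that of the configuration. As $M\to\infty$, the fitted values converge to those of the configuration after adjusting $c$. The contribution to $\gamma_{ij}$ converges to

$$(1/s-\rho)|g_i-g_j|^2-(g_i-g_j)'V'(x_i-x_j),$$

which tends to $-\sigma_{ij}$ as $s\to1$. If $f(u)-u$ has a finite limit, the same limits hold with one block, $u_i=a\mathbf 1+g_i$ and $a\to+\infty$.

The second group has $N$ neurons with zero input and output weights. Choose $a_\eta$ with $f(a_\eta)=\eta$; it is bounded above as $\eta\downarrow0$. Neuron $k$ has $u=a_\eta$ at observation $k$, and $u=a_\eta-(\sigma_{ik}-\nu)/2\eta$ at each $i\ne k$. At the latter observations its state is $o(\eta)$, by the assumption on the tail of $f$.

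Its contribution to $\gamma_{ik}$ therefore tends to $(\sigma_{ik}-\nu)/2$. Its contribution to $\gamma_{ij}$ with $i,j\ne k$ is $o(\eta)\,O(1/\eta)$, which tends to zero. Adding the two groups gives $\gamma_{ij}\to-\nu$. QED.

### Lemma 5

The set $\mathcal R$ is open and nonempty, and the activations depend smoothly on the weights in it. On $\mathcal R$ there are numbers $\chi_{ij}=-\chi_{ji}\in(-1,1)$ such that

$$p_{kk}=\eta_k,\qquad p_{ik}=-\frac{\sigma_{ik}(1+\chi_{ik})}{2\eta_k}\quad(i\ne k),\tag{A2}$$

and $\mathcal L_\tau$ equals (10).

Let $\Omega$ be the set of $(V,\beta,c,H_1,\eta,\chi)$ with $H_1>0$, $\eta>0$, $\sigma_{ij}>0$ and $|\chi_{ij}|<1$. The resulting map $\mathcal R\to\Omega$ has a smooth right inverse through every point of $\mathcal R$. Consequently it is onto, and it sends second order critical points of $\mathcal L_\tau$ to those of $\Phi$.

*Demonstration:* Lemmas 1a and 2, with one extra coordinate, show that $\mathcal R$ is nonempty.

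Let $D_i$ be the diagonal 0–1 matrix of the neurons that are active at observation $i$. On $\mathcal R$, equation (1) reads $(I-W'D_i)u_i=V'x_i+b$. This matrix is invertible: if $u=W'D_iu$, then $h=D_iu$ satisfies $|h|^2=h'W'h\le\rho|h|^2$, so $h=0$ and $u=0$. Openness and smoothness follow.

Put $t_i=u_i-\rho h_i-V'x_i$. For any vectors $u_i$ with the sign pattern of $\mathcal R$, direct calculation gives

$$(h_i-h_j)'(t_i-t_j)=\eta_j|p_{ij}|+\eta_i|p_{ji}|-\sigma_{ij}.\tag{A3}$$

For a network in $\mathcal R$ we have $t_i=Sh_i+b$ with $S=W'-\rho I$ skew, so (A3) vanishes. Thus $\sigma_{ij}$ is the sum of two positive terms, which is (A2). Substituting (A2) into $\mathcal L_\tau$ gives (10).

Conversely, a point $\xi\in\Omega$ determines the $u_i$ through $H_1$ and (A2), and then (A3) vanishes. The $h_i$ are affinely independent because of the markers. Lemma 3a gives a skew $S(\xi)$ and a projector $\Pi(\xi)$, both smooth.

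Take a network of $\mathcal R$ lying over $\xi_0$, and write its skew matrix as $S(\xi_0)+S_0$. Then $S_0\Pi(\xi_0)=0$, and by skewness $\Pi(\xi_0)S_0=0$. The right inverse through this network is

$$S=S(\xi)+(I-\Pi(\xi))S_0(I-\Pi(\xi)),\qquad b=t_1-Sh_1.$$

Finally, composition with a smooth map preserves the property of having zero gradient and positive semidefinite Hessian. QED.

### Lemma 6

Let $\frac1k\sum_ja_ja_j'\preceq I$, and let $x$ be uniform on the $2k$ points $\pm a_j$. For an admissible network put $s=\|V\|_F|\beta|$ and $\Delta=\mathbb E\,\beta'(h(x)-h(0))$. Then $\Delta\le s/2m$. If $s>0$ and $\Delta\ge(1-\kappa)s/2m$, there is a vector $v$ with

$$\frac1k\sum_j\big|1-|v'a_j|\big|\le2\kappa+4\sqrt{2\kappa}\,\frac{1+\|W\|}m.$$

*Demonstration:* If $s=0$ then $\Delta=0$. Otherwise normalize $|\beta|=1$ and define

$$z=\frac{V'x}{\|V\|_F},\qquad p=\frac{2m\,(h(x)-h(0))}{\|V\|_F},\qquad D=\frac{I-W'}m,\qquad q=2z-Dp.$$

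Then $\mathbb Ez=0$ and $\mathbb E|z|^2\le1$. Condition (2) says that $w'Dw\ge|w|^2$ for all $w$, which also implies $\|2I-D\|\le\|D\|$.

By (1), $q$ is a positive multiple of the increment of $u-f(u)$ between the inputs $0$ and $x$. Both $f$ and $u\mapsto u-f(u)$ are nondecreasing. Hence $p_lq_l\ge0$ for each neuron $l$. Moreover,

$$|p-z|^2+p'q\le|z|^2.$$

Thus $2m\Delta/s=\mathbb E\,\beta'(p-z)\le1$, which is the first claim. We also get $|p|\le2|z|$. Under the second hypothesis, $r=p-z-\beta$ satisfies

$$\mathbb E|r|^2+\mathbb E\,p'q\le2\kappa.$$

Consider the affine functions $\bar p=\beta+z$ and $\bar q=-D\beta+(2I-D)z$. We have $\bar p=p-r$, $\bar q=q+Dr$ and $\mathbb E|\bar q|^2\le4\|D\|^2$. From $\bar p_l\bar q_l=p_lq_l+p_l(Dr)_l-r_l\bar q_l$ and the Cauchy–Schwarz inequality,

$$\sum_l\mathbb E|\bar p_l\bar q_l|\le2\kappa+4\sqrt{2\kappa}\,\|D\|=:\nu.$$

On the other hand, $\sum_l|\beta_l(D\beta)_l|\ge\beta'D\beta\ge1$. So some neuron $l$ has $\beta_l(D\beta)_l\ne0$ and $\mathbb E|\bar p_l\bar q_l|\le\nu|\beta_l(D\beta)_l|$. Dividing $\bar p_l$ and $\bar q_l$ by their constant terms gives vectors $v,w$ with

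$$\mathbb E\,|(1+v'x)(1+w'x)|\le\nu.$$

At $x=\pm a_j$, the first factor has absolute value at least $\big|1-|v'a_j|\big|$. The absolute value of the second factor averages at least 1 over the two signs. Since $\|D\|\le(1+\|W\|)/m$, the result follows. QED.

### Lemma 7

Given nonzero rational vectors $a_1,\dots,a_k$ with $\frac1k\sum_ja_ja_j'\preceq I$, it is NP-hard to distinguish between:

(i) some unit vector $v$ has $|v'a_j|=1$ for all $j$;

(ii) every vector $v$ has $\frac1k\sum_j\big|1-|v'a_j|\big|\ge1/30$.

*Demonstration:* By Håstad (2001), it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from formulas in which every assignment falsifies at least a tenth of the clauses. Repeat all clauses equally often so that their number $M$ makes $k=6M$ a perfect square.

Introduce a real unknown for each variable, a common unknown $s_0$, and two further unknowns $t_1,t_2$ for each clause. A literal stands for its variable or the negative of its variable. For a clause with literals $l_1,l_2,l_3$, impose

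$$l_1+l_2+l_3=s_0+t_1+t_2.$$

Listing the six terms of every clause maps the solutions onto a subspace $E\subset\mathbb R^k$. No coordinate vanishes identically on $E$. Let $\Pi$ be the orthogonal projector onto $E$, which is rational, and put $a_j=\sqrt k\,\Pi e_j$. Then $a_j\ne0$, $\frac1k\sum_ja_ja_j'=\Pi$, and $(v'a_j)_j\in E$ for every $v$.

A satisfying assignment, with true coded as $1$ and false as $-1$, makes each left side $-1$, $1$ or $3$. It extends to a solution in signs with $s_0=1$. This gives $\xi\in E\cap\{\pm1\}^k$, and $v=\xi/\sqrt k$ satisfies (i).

In the other case, take any real solution, negate it if necessary so that $s_0\ge0$, and round every unknown to a nearest sign, with $s_0$ rounded to $1$. At least $M/10$ clauses are falsified. In each of them the rounded left side is $-3$ and the rounded right side is at least $-1$. Its six terms were therefore moved by at least 2 in total. The average movement is at least $(2M/10)/6M=1/30$, which is (ii). QED.

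### Lemma 8

For positive integers $n$ and $P$ there is an explicit rational skew matrix $S_{n,P}$, of size $O(n^2P)$ and with entries of bit length $O(P)$, with the following property.

Consider a rational ReLU network with $n$ neurons and $W'=\rho I+S$, where $S$ is skew and $|S_{kl}|\le2^P$. Let $h_1,\dots,h_N$ be its states at the data. One can compute biases, in polynomial time, such that the network with matrix $W'=\rho I+S_{n,P}$ and input weights $(V,0)$ has states whose first $n$ coordinates $\tilde h_i$ satisfy

$$|\tilde h_i-h_i|\le3n^22^{-P}|h_i|/m.$$

*Demonstration:* We use the familiar fact that a large bias makes a ReLU either linear or silent. Put $K=4^P$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

Start with $n$ main neurons, with no connections between them. For each ordered pair $k\ne l$ and each integer $|t|\le P$, let $C$ be the $2\times n$ matrix with rows $e_k'$ and $2^te_l'$. Add a *switch* of two neurons, with state $y$. It receives $KCh+K^2Jy$, where $h$ is the state of the main neurons, and it sends $-KC'y$ to them. These connections form the skew matrix $S_{n,P}$.

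We have $-C'JC=2^t(e_ke_l'-e_le_k')$. The binary expansions of the entries of $S$ therefore select a set $O$ of switches with $\|S+\sum_OC'JC\|\le n2^{-P}$. Define

$$R=(mI-K^2J)^{-1}=\frac{mI+K^2J}{m^2+K^4},\qquad\tilde S=-\sum_OK^2C'RC.$$

Then $\tilde S+\tilde S'\preceq0$ and $\|K^2R-J\|\le K^{-2}$. Since $\|C\|\le2^P$,

$$\|\tilde S-S\|\le n2^{-P}+n^2(2P+1)4^{-P}\le3n^22^{-P}.$$

Let $\tilde h_i$ be the states of the network with $n$ neurons, weights $V,b$ and $W'=\rho I+\tilde S$. The vector $h_i$ is the state of that network when $(S-\tilde S)h_i$ is added to $V'x_i$. So (4) gives the stated error bound.

It remains to realize the $\tilde h_i$. Using that bound, choose $B$ larger than every $K|C\tilde h_i|/m$.

- Give each switch outside $O$ the bias $-B\mathbf 1$. Then $y=0$ solves its equation.
- Give each switch in $O$ the bias $B(mI-K^2J)\mathbf 1$. Then $y=B\mathbf 1+KRC\tilde h_i$ is positive, because $\|R\|\le1/m$, and it solves its equation.
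- Give the main neurons the bias $b+\sum_OKBC'\mathbf 1$.

The added bias and the feedback from the switches sum to $\tilde S\tilde h_i$. Hence these vectors solve (1), and by uniqueness they are the states. QED.
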